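\documentclass[aps,pre,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hs}{\mathcal H}
\newcommand{\I}{\mathcal I}
\newcommand{\Om}{\boldsymbol\Omega}
\newcommand{\om}{\boldsymbol\omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\head}[1]{\vspace{2mm}{\bf\em #1}---}

\begin{document}

\title{The Function--Structure Relation in Large Stable Linear Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How the connectivity of a recurrent network determines what can be computed from its state is known mainly for linear readouts or for sparse inputs. We solve this problem for linear networks of arbitrary topology with $N\to\infty$ nodes, spectral radius bounded away from one, a scalar input received in Gaussian noise of variance $\sigma^2>0$, and an optimal nonlinear readout. Take any weakly dependent stationary input, Gaussian or not, and any square-integrable task. For all but countably many $t$, the error at lag $tN$ converges to the error of an ideal band-pass filter. The pass band consists of the frequencies at which the group delay of the network exceeds the lag, and it depends only on the limiting weights of closed walks per node. Rings and independent Gaussian networks are therefore both equivalent to a delay line. The longest horizon per node is the reciprocal of the least bandwidth from which the task can be solved. Finally, for every ergodic input of finite variance and entropy rate $0<H<\infty$, tuned networks recall $N\log(1/\sigma)/H$ steps to leading order as first the noise and then the error tend to zero. This is the Shannon limit for any system with $N$ noisy outputs of bounded power.
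\end{abstract}

\maketitle

A reservoir computer holds a trace of its input in the state of a fixed recurrent network and trains only a readout~\cite{jaeger,maass}. For uncorrelated input and linear readouts, $N$ nodes have a total memory of at most $N$~\cite{jaeger,white}. Goudarzi \emph{et al.}~\cite{goudarzi} asked how memory and task performance depend on the structure of a given network when the input is itself structured. They expressed both quantities, for linear readouts, through the inverse of an $N\times N$ matrix. Evaluating these expressions, they found capacities above $N$ and an advantage of rings over irregular networks.

Later work added formulas for prediction~\cite{marzen} and for noisy input~\cite{guan}, bounded the capacity by the peak of the input spectrum~\cite{gonon}, and showed that short cycles tune a reservoir to particular frequencies~\cite{aceituno}. With a nonlinear readout, orthogonal networks can recall sparse inputs for more than $N$ steps. This was found in an annealed approximation~\cite{ganguli} and proved up to logarithmic factors~\cite{charles}. To our knowledge, the performance of the best readout has not been determined for general connectivity and non-Gaussian input. Here we determine it for large, uniformly stable linear networks with noisy, weakly dependent input. We then optimize over the network.

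\head{Model}
The state $x_t\in\mathbb R^N$ evolves by
\begin{equation}
x_t=\Om x_{t-1}+\om v_t,\qquad v_t=u_t+\sigma z_t .
\end{equation}
Throughout, the input $u$ is real, stationary and ergodic, with mean zero and variance one. The noise $z$ is standard white Gaussian and independent of $u$, and $\sigma>0$ unless stated otherwise. We assume that $\om,\Om\om,\dots,\Om^{N-1}\om$ span $\mathbb R^N$; otherwise one restricts to their span. In coordinates where $\Om\Om^\top+\om\om^\top={\bf I}$, which always exist for a stable network, the model is equivalent to a noiseless network whose nodes are read with independent errors of variance $\sigma^2$.

A \emph{task} is a process $y_t=\Phi((u_{t+k})_{k\in\mathbb Z})$ of finite variance. The task $y=u$ is \emph{recall}. Writing $\mmse(a|\F)=\E(a-\E[a|\F])^2$, the error of the best readout at lag $\tau$ is
\begin{equation}
\mathcal E_N(\tau)=\mmse(y_{-\tau}\,|\,x_0).
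\end{equation}

Let $d_1,\dots,d_N$ be the eigenvalues of $\Om$. The \emph{group delay} of the network is that of the all-pass filter with these poles:
\begin{equation}
T_N(\theta)=\sum_{k=1}^N\frac{1-|d_k|^2}{|e^{i\theta}-d_k|^2}=N+2\sum_{j\ge1}\tr(\Om^j)\cos j\theta .
\label{eq:delay}
\end{equation}
Here $\tr\Om^j$ is the total weight of closed walks of length $j$. A \emph{stable family} is a sequence of networks with $N\to\infty$, with spectral radii at most some $\lambda<1$, and with $N^{-1}\tr\Om^j$ convergent for each $j$. The last condition always holds along a subsequence. We assume neither normality nor diagonalizability. By Eq.~\eqref{eq:delay}, $T_N/N$ converges uniformly to an even real-analytic function $g$ of mean one, the \emph{profile} of the family.

A \emph{band} is a Borel set of frequencies with $E=-E$. Its size $|E|$, and all integrals over frequency, refer to $d\theta/2\pi$. Let $P_E$ be the ideal filter with transfer function $1_E$. Let $\F_E$ be the $\sigma$-field generated by the whole process $P_Ev$, and put
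\begin{equation}
\err(E)=\err_\sigma(E)=\mmse(y_0\,|\,\F_E).
\end{equation}
This quantity involves the input and the task, but no network.

We call the input \emph{weakly dependent} if $u_t=U((\zeta_{t+k})_{k\in\mathbb Z})$ for a stationary ergodic process $\zeta$ with values in a standard Borel space, such that
\begin{enumerate}
\item[(i)] for some $m$, the joint law of $(\zeta_t)_{t<-m}$ and $(\zeta_t)_{t>m}$ has the same null sets as the product of their laws;
\item[(ii)] $\sum_{k\ge0}\mmse(u_0|\zeta_{-k},\dots,\zeta_k)<\infty$.
\end{enumerate}
Examples are independent inputs of any distribution, hidden Markov models with a finite irreducible aperiodic chain, and the exponentially correlated input of Ref.~\cite{goudarzi}. H\"older observables of mixing Axiom~A maps under Gibbs measures also qualify~\cite{bowen}.

\head{Memory and task solving}
Our main result says that at lag $tN$ the state is worth exactly as much as the band
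\begin{equation}
E_t=\{\theta: g(\theta)>t\}.
\end{equation}

\begin{theorem}\label{thm:law}
Fix a stable family, a task, and lags with $\tau_N/N\to t>0$. Then $\limsup\mathcal E_N(\tau_N)\le\err(E_t)$. If the input is weakly dependent, then also $\liminf\mathcal E_N(\tau_N)\ge\err(E_s)$ for every $0<s<t$. In that case
\begin{equation}
\lim_{N\to\infty}\mathcal E_N(\tau_N)=\err(E_t)
\end{equation}
at every continuity point of the monotone function $t\mapsto\err(E_t)$, hence for all but countably many $t$.
\end{theorem}

The proof is in Appendices~\ref{app:space}--\ref{app:law}. The lower bound is the delicate part. A readout sees more frequencies at short lags than at long ones, and it might use the dependence in the input to carry that knowledge backward in time. For a periodic input it can, so some hypothesis on the input is needed.

For linear readouts, including the noiseless setting of Ref.~\cite{goudarzi}, the limit has a closed form.

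\begin{proposition}\label{prop:lin}
Let $u$ have spectral density $S\in L^2$. Let $\sigma\ge0$, with $S+\sigma^2$ bounded away from zero. Take a stable family and $\tau_N/N\to t>0$, where $g\not\equiv t$. The fraction of the variance of $u_{-\tau_N}$ explained by the best linear readout converges to $\int_{E_t}S^2/(S+\sigma^2)$.
\end{proposition}

\head{The effect of network structure}
The profile is a complete invariant for performance at lags of order $N$.

\begin{corollary}\label{cor:inv}
Two stable families with the same profile have the same limiting error for every weakly dependent input, every task, and all but countably many $t$. If their profiles differ, each is strictly better than the other on some task with white Gaussian input, over an interval of $t$.
\end{corollary}

For a ring, $\tr\Om^j=0$ when $0<j<N$, so $g\equiv1$. By the circular law, the same holds for independent centered Gaussian weights scaled to spectral radius $\lambda$. On weakly dependent input both networks act as a delay line. For $t<1$ they lose nothing, and for $t>1$ no readout improves on a constant, however sparse or correlated the input is. In particular, the excess capacity of the ring seen in Ref.~\cite{goudarzi} does not lengthen its horizon at order $N$.

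Other structures trade frequencies for time. Adding a leak to either network, $\Om\mapsto a{\bf I}+(1-a)\Om$ with $0<a<1$, gives $g=(1-a^2)/|e^{i\theta}-a|^2$. A symmetric Gaussian network of spectral radius $\lambda$ has $g=\mathrm{Re}\,[4/(1+\sqrt{1-\lambda^2e^{2i\theta}})]-1$, by the semicircle law.

To find the best structure, fix a tolerance $D>0$. The \emph{horizon per node} of a family is
\begin{equation}
\ell(D)=\sup\{t>0:\ \limsup_N\mathcal E_N(\lfloor sN\rfloor)<D\text{ for all }0<s\le t\},
\end{equation}
with $\sup\emptyset=0$. Let $\ell^*_\sigma(D)$ be its supremum over stable families. The \emph{bandwidth} of the task is
\begin{equation}
b_\sigma(D)=\inf\{|E|:\err_\sigma(E)<D\},\qquad\inf\emptyset=\infty .
\end{equation}

\begin{theorem}\label{thm:opt}
For every input and task, $\ell^*_\sigma(D)\ge1/b_\sigma(D)$, and scaled orthogonal networks suffice for this bound. Equality holds if the input is weakly dependent. For recall of an arbitrary ergodic input and each $D$, equality holds for all but countably many $\sigma$.
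\end{theorem}

The bandwidth can be far smaller than the support of the power spectrum. Write $X_1^n=(X_1,\dots,X_n)$ and let $J(\sigma)=\lim n^{-1}I(u_1^n;v_1^n)$ be the information rate of the noisy input, in nats. Let $H$ be the Kolmogorov--Sinai entropy of $u$, which is the supremum of the entropy rates of its finite quantizations.

\begin{theorem}\label{thm:shannon}
Consider recall of any ergodic input of unit variance.
\begin{enumerate}
\item[(a)] If $\sigma^2<D$, then $\displaystyle \ell^*_\sigma(D)\ge\frac1{b_\sigma(D)}\ge\frac{\log(1+D/\sigma^2)}{2J(\sigma)}$.
\item[(b)] If $0<H<\infty$, then
\begin{equation}
\lim_{D\to0}\liminf_{\sigma\to0}\frac{\ell^*_\sigma(D)}{\log(1/\sigma)}=\lim_{D\to0}\limsup_{\sigma\to0}\frac{\ell^*_\sigma(D)}{\log(1/\sigma)}=\frac1H .
\end{equation}
\item[(c)] Let $0<H<\infty$. Suppose that $N$ arbitrary functions of the input, of average power at most one, are read through white Gaussian noise of variance $\gamma^2$. Their horizon per node is at most $(1+o(1))\log(1/\gamma)/H$ as $\gamma\to0$ and then $D\to0$. Stable families of linear networks attain this bound under the same constraints.
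\end{enumerate}
\end{theorem}

These two theorems are proved in Appendices~\ref{app:opt} and~\ref{app:info}. Part (a) also applies when $H=\infty$. For example, an independent input that is nonzero with probability $\kappa$ has $J\le\log2+\frac\kappa2\log(1+1/\kappa\sigma^2)$. At low noise it can therefore be recalled for nearly $N/\kappa$ steps, with no logarithmic loss.

\head{Discussion}
Several ingredients come from earlier work. The function $T_N$ governs variance errors in system identification with rational bases~\cite{ninness}. That nondegenerate observation noise preserves ergodicity under conditioning is an idea from nonlinear filtering~\cite{vanhandel}. Generic matrices are known to compress a source to its information dimension~\cite{wuverdu,rezagah}, but Theorem~\ref{thm:law} shows that a stable family can only select frequencies. Our selection of informative frequencies is in the spirit of analog polarization~\cite{polar}. It rests on a conditional version of the central limit theorem of Peligrad and Wu~\cite{peligrad}.

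The results have four restrictions. First, the spectral radius stays bounded away from one, except in the upper bound of Theorem~\ref{thm:shannon}(c). Second, Theorem~\ref{thm:law} needs $\sigma>0$, since one noiseless node can store an infinite binary sequence. Third, the readout sees the state exactly or, equivalently, in whitened coordinates. A fixed ridge penalty in other coordinates can lower performance through ill-conditioning~\cite{ballarin}, and we do not analyze that effect. Fourth, we give no rates of convergence, and the bands in Theorem~\ref{thm:shannon} are not explicit.

\head{Conclusion}
A large, uniformly stable linear network with noisy, weakly dependent input keeps each frequency for as long as its group delay and nothing more. Its nodes thus buy a region of area $N$ in the lag--frequency plane, and its closed walks set the shape of that region. Rings and independent Gaussian networks always choose a rectangle of length $N$. Matching the shape to an input of finite entropy reaches the Shannon limit at low noise.

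\appendix

\section{Computing the state space from the group delay}
\label{app:space}

We identify a summable sequence $(\phi_k)$ with $\phi(\theta)=\sum_k\phi_ke^{ik\theta}$. For a stationary process $X$, put $\phi[X]=\sum_k\phi_kX_{-k}$, and let $\phi*X$ be the filtered process. Norms of random variables are $L^2$ norms, so $\|\phi[X]\|\le\|\phi\|_\infty\|X_0\|$. Let $P_+$ project $L^2$ of the circle onto the Hardy space $H^2$ of indices $k\ge0$, and let $P_-=1-P_+$.

The linear functions of $x_0$ are the variables $\phi[v]$ with $\phi=c^\top({\bf I}-e^{i\theta}\Om)^{-1}\om$. Each such $\phi$ is a polynomial in $e^{i\theta}$ of degree less than $N$, divided by $\prod_k(1-\bar d_ke^{i\theta})$. By the spanning assumption they have dimension $N$, so they span all such quotients. This span is the model space~\cite{garcia}
\[
\mathcal K=H^2\ominus BH^2,\qquad B=\prod_k\frac{e^{i\theta}-d_k}{1-\bar d_ke^{i\theta}},
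\]
with orthogonal projection $\Pi=P_+-BP_+\bar B$. Writing $B=e^{i\beta}$, we have $\beta'=T_N$.

Fix an orthonormal basis $\psi_1,\dots,\psi_N$ of $\mathcal K$ with real coefficients. The state is equivalent to
\begin{equation}
(\psi_i[v])_i=(\psi_i[u])_i+\sigma\xi,
\label{eq:white}
\end{equation}
where $\xi$ is standard Gaussian and independent of $u$. The diagonal of the reproducing kernel of $\mathcal K$ is $\sum_i|\psi_i|^2=T_N$. Hence the signal in Eq.~\eqref{eq:white} has total power at most $\max T_N$.

\begin{lemma}\label{lem:phase}
Let $f$ be smooth, $t>0$, and $\phi_\tau=fe^{i\tau\theta}$.
(a) If $\supp f\subset\{g>t\}$ and $\tau/N\to t$, then $\|\phi_\tau-\Pi\phi_\tau\|_\infty\to0$.
(b) If $\supp f\subset\{g<t\}$, then $\sum_{\tau\ge tN}\|\Pi\phi_\tau\|_2\to0$.
\end{lemma}

\begin{proof}
The $k$th Fourier coefficient of $\bar B\phi_\tau$ is $c(\tau-k)$, where $c(j)=\int fe^{i(j\theta-\beta)}$. By Eq.~\eqref{eq:delay}, each derivative of $(j-T_N)/(N+|j|)$ is bounded uniformly in $j$ and $N$. For large $N$ this function is bounded away from zero on $\supp f$, uniformly over $j\le\tau$ in case (a) and over $j\ge tN$ in case (b). For these $j$, four integrations by parts give $|c(j)|\le C(N+|j|)^{-4}$.

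In case (a), $\phi_\tau-\Pi\phi_\tau=P_-\phi_\tau+BP_+\bar B\phi_\tau$. Its supremum norm is at most $\sum_{k<-\tau}|f_k|+\sum_{j\le\tau}|c(j)|\to0$. In case (b), $\mathcal K\perp BH^2$ gives $\|\Pi\phi_\tau\|_2\le\|P_-\bar B\phi_\tau\|_2\le\sum_{j>\tau}|c(j)|$. The sum over $\tau\ge tN$ is $O(N^{-2})$.
\end{proof}

\section{Conditioning on remote times}
\label{app:tail}

Let $z'$ be a further independent standard white noise. We work on the product sequence space of $u$ (or $\zeta$), $z$ and $z'$. Its shift $\Theta$ is ergodic, and $p_t=p_0\circ\Theta^t$ for any variable $p_0$.

Let $\F$ be a shift-invariant $\sigma$-field determined by $u$ and $z$. A finite-valued variable $p_0$ is \emph{costless given $\F$} if $H(p_1^n|\F)=o(n)$. These are the variables of the relative Pinsker factor~\cite{glasner}. Put
\[
\err^*(E)=\inf\{\|y_0-p_0\|^2:\ p_0\text{ is costless given }\F_E\}.
\]

\begin{lemma}\label{lem:tail}
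Let $V=u+\eta z'$ with $\eta>0$. Let $\G$ be the intersection over $m$ of the $\sigma$-fields generated by $\F$ and $(V_t)_{t\le-m}$, or of those generated by $\F$ and $(V_t)_{t\ge m}$. Every finite-valued $\G$-measurable variable is costless given $\F$. In particular, $\mmse(y_0|\G)\ge\err^*(E)$ when $\F=\F_E$.
\end{lemma}

\begin{proof}
By time reversal it suffices to treat the first case. The differential entropies $h_k=h(V_0|V_{-k}^{-1},\F)$ are finite and decrease to a limit $h_\infty\ge h(\eta z'_0)$. By the chain rule, $I(V_{\le0};V_1^n|\F)\le\sum_{k<n}(h_k-h_\infty)=o(n)$. Since $\G$ is invariant, every $p_t$ is determined by $\F$ and $V_{\le0}$. Thus
\[
H(p_1^n|\F)\le I(V_{\le0};V_1^n|\F)+\sum_{t=1}^nH(p_t|V_1^t,\F).
\]
The terms of the last sum tend to zero by stationarity and martingale convergence. For the final claim, approximate $\E[y_0|\G]$ by finite-valued variables.
\end{proof}

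\begin{lemma}\label{lem:weak}
Let $u$ be weakly dependent, and let $Y=F*u+\sigma z$ with $F$ smooth, real and even. Every variable that is costless given $Y$ is almost surely a function of $Y$.
\end{lemma}

\begin{proof}
Adjoin $z'$ to $\zeta$, which preserves (i) and (ii). Every variable is then a function of $(Y,\zeta)$. Put $\zeta^-=(\zeta_t)_{t<-m}$ and $\zeta^+=(\zeta_t)_{t>m}$.

Let $p_0$ be costless, and let $q_t$ be a finite quantization of $\zeta_t$. Conditional entropy rates satisfy the addition formula $\bar H(q,p|Y)=\bar H(p|Y)+\bar H(q|Y,p)$, where the conditioning is on whole processes~\cite{glasner}. Since $\bar H(p|Y)=0$, we get $\bar H(q|Y)=\bar H(q|Y,p)$. This says that $I(q_t;p\,|\,q_{<t},Y)=0$ for all $t$. Summing over $t\ge-m$ gives
\[
H(p_0|Y,\zeta^-)\le H(p_0|Y,q_{<-m})=H(p_0|Y,q).
\]
The right side tends to zero as the quantization is refined. The same argument applies in reversed time. Hence $p_0=a_-(Y,\zeta^-)=a_+(Y,\zeta^+)$ almost surely, for some functions $a_\pm$.

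The process $w=F*u$ also satisfies (ii). Indeed, if $\delta_k(\cdot)$ denotes the square root of the $k$th term in (ii), then $\delta_{2k}(w)\le\delta_k(u)\sum_j|F_j|+\sum_{|j|>k}|F_j|$. Define $w'_t=\E[w_t|\zeta^\pm]$ for $\pm t>m$, and $w'_t=0$ otherwise. Then $\sum_t\E(w_t-w'_t)^2<\infty$.

Shifting white Gaussian noise by a square-summable sequence preserves null sets. Together with (i), this shows that the law of $(\zeta^-,\zeta^+,Y)$ is equivalent to the law under which $\zeta^-$ and $\zeta^+$ are independent and $Y=w'+\sigma z$. Under the latter law, $\zeta^-$ and $\zeta^+$ are conditionally independent given $Y$. So $a_-=a_+$ forces both to be a function of $Y$. By equivalence, this holds under the original law too.
\end{proof}

\section{Computing the task error}
\label{app:law}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Upper bound.} Approximate $\E[y_0|\F_{E_t}]$ in $L^2$ by a Lipschitz function of finitely many values $(P_{E_t}v)_k$. Since $E_t$ is open, $1_{E_t}$ is a bounded pointwise limit of smooth even functions $f$ supported in $E_t$. We may therefore replace these values by $(f*v)_k$ at arbitrarily small cost. By Lemma~\ref{lem:phase}(a), each $(f*v)_{k-\tau_N}$ is within $o(1)$ in $L^2$ of a linear function of $x_0$. Stationarity gives the bound.

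\emph{Lower bound.} Fix $s<t_1<t$. Choose a smooth even $f$ with $0\le f\le1$, supported in $E_s$ and equal to one near $\{g\ge t_1\}$. Put $f^c=1-f$, and let $Q$ project onto the Fourier indices $k<t_1N$. Split
\[
\psi_i=f\psi_i+Q(f^c\psi_i)+(1-Q)(f^c\psi_i).
\]
The last terms contribute to the signal in Eq.~\eqref{eq:white} the vector
\[
\Delta=\sum_{\tau\ge t_1N}u_{-\tau}\,\big(\langle\psi_i,f^ce^{i\tau\theta}\rangle\big)_i .
\]
By Lemma~\ref{lem:phase}(b), $\|\Delta\|\le\sum_{\tau\ge t_1N}\|\Pi(f^ce^{i\tau\theta})\|_2\to0$. Deleting $\Delta$ changes the joint law of $u$ and the state by at most $\E|\Delta|/\sigma$ in total variation. The law of $y_{-\tau_N}$ is fixed, so truncating $y$ shows that the error changes by $o(1)$.

Now put $V=u+\sigma z'$ and consider the vector
\[
\big((f\psi_i)[v]+(Q(f^c\psi_i))[V]\big)_i .
\]
It has the same signal as the state with $\Delta$ deleted. Its noise is Gaussian and independent of $u$. The noise covariance is at most $\sigma^2{\bf I}$, because $\|f\psi\|_2^2+\|Q(f^c\psi)\|_2^2\le\|\psi\|_2^2$ for all $\psi$. So the modified state can be simulated from this vector by adding independent noise.

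The vector is determined by $f*v$ and $(V_k)_{k>-t_1N}$, and $\tau_N-t_1N\to\infty$. By stationarity and reverse martingale convergence,
\begin{equation}
\liminf\mathcal E_N(\tau_N)\ge\mmse(y_0|\G),
\label{eq:lower}
\end{equation}
where $\G$ is the second $\sigma$-field of Lemma~\ref{lem:tail}, built on any invariant $\F$ that determines $f*v$. Taking $\F=\F_{E_s}$ gives, for every ergodic input,
\begin{equation}
\liminf\mathcal E_N(\tau_N)\ge\err^*(E_s).
\label{eq:star}
\end{equation}

For weakly dependent input, choose a smooth even $F$ with $0\le F\le1$, supported in $E_s$ and equal to one on $\supp f$. Let $\F$ be generated by $Y=F*u+\sigma z$. It determines $f*v=f*Y$. By Lemmas~\ref{lem:tail} and~\ref{lem:weak}, $\G=\F$ up to null sets. Jointly with $u$, the process $Y$ has the law of $F*v$ plus independent Gaussian noise of spectral density $\sigma^2(1-F^2)$. Hence $\mmse(y_0|Y)\ge\err(E_s)$, and Eq.~\eqref{eq:lower} completes the proof.
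\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Let $w=S+\sigma^2$ and $a=S/w$. The explained variance is the squared norm of the projection of $ae^{i\tau\theta}$ onto $\mathcal K$ in $L^2(w)$. The set $\{g=t\}$ is finite, by analyticity.

Approximate $a1_{g>t}$ in $L^2(w)$ by smooth functions supported in $\{g>t\}$. Lemma~\ref{lem:phase}(a) shows that the distance from $a1_{g>t}e^{i\tau\theta}$ to $\mathcal K$ tends to zero. The remaining part, $a1_{g<t}e^{i\tau\theta}$, has a projection of norm at most $(\inf w)^{-1/2}\|\Pi(S1_{g<t}e^{i\tau\theta})\|_2$. This tends to zero by smooth approximation of $S1_{g<t}$ in $L^2$ and Lemma~\ref{lem:phase}(b), used with a slightly smaller $t$. The limit is therefore $\int_{E_t}a^2w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inv}]
The first claim follows from Theorem~\ref{thm:law}. Distinct profiles $g,\tilde g$ have equal means, so $\tilde g<t_1<t_2<g$ on some open band. Take $y=f*u$, with $f\ne0$ smooth, even and supported in that band. For $t_1<t<t_2$ the limiting errors are $\|f\|_2^2\sigma^2/(1+\sigma^2)$ and $\|f\|_2^2$. Then exchange the two families.
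\end{proof}

\section{Computing the longest horizon}
\label{app:opt}

\begin{lemma}\label{lem:build}
Let $b_\sigma(D)<R\le1$, or $b_\sigma(D)=R=1$, and let $\eps>0$. Some stable family of scaled orthogonal networks has $g\le1/R$ and $\ell(D)\ge(1-\eps)/R$.
\end{lemma}

\begin{proof}
For $R=1$ use rings. Otherwise take $E$ with $|E|<R$ and $\err(E)<D$. Some Lipschitz function of finitely many values of $P_Ev$ has error below $D$. By regularity of measures, we can approximate $1_E$, in $L^2$ of the spectral measure of $v$, by a smooth even $f$ supported in an open band of size less than $R$. For a close enough approximation, every band containing $\supp f$ has error below $D$.

By compactness, $\supp f$ lies in a band $A$ made of finitely many open arcs, with $|A|=R$. Let $\Om$ be $\lambda$ times a direct sum of plane rotations whose angles are distinct and equidistributed in $A\cap(0,\pi)$. Let $\om$ be nonzero in each plane. The profile is the Poisson integral of $1_A/R$ at radius $\lambda$. It is at most $1/R$, and for $\lambda$ near one it exceeds $(1-\eps)/R$ on $\supp f$. Apply the upper bound of Theorem~\ref{thm:law}.
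\end{proof}

For general ergodic inputs we must also close the gap between $\err^*$ and $\err$. A few random frequencies do this.

\begin{lemma}\label{lem:clean}
For recall, any band $E$, any $0<\sigma'<\sigma$ and any $\eps>0$, there is a band $A$ with $|A|\le\eps$ and $\err_{\sigma'}(E\cup A)\le\err^*_\sigma(E)+10\eps$.
\end{lemma}

\begin{proof}
Let $W=u+\nu z''$, where $z''$ is new white noise and $\sigma^{-2}+\nu^{-2}=\sigma'^{-2}$. On any band, observing $v$ and $W$ is equivalent to observing $u$ at noise level $\sigma'$. It therefore suffices to estimate $u$ from $P_Ev$ and $P_AW$.

\emph{A short list.} Take $p_0$ costless given $\F_E$, with $\|u_0-p_0\|^2\le\err^*_\sigma(E)+\eps$. Let its values form a finite set $\mathcal A\subset[-a,a]$. For $\delta>0$, list the words $c\in\mathcal A^n$ with $\Pr(p_1^n=c\,|\F_E)\ge e^{-\delta n}$. There are at most $e^{\delta n}$ of them. By Markov's inequality, $p_1^n$ is missing from the list with probability at most $H(p_1^n|\F_E)/\delta n\to0$.

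\emph{Unbiased samples.} Choose a band $A_0$ of size at most $\eps/2$ outside which the spectral measure of $W$ has a density bounded by some $C$. For $c\in\mathcal A^n$ put $X_k=\sum_{t=1}^nc_t(W-P_{A_0}W)_{t+k}$, so that $\E X_k^2\le Ca^2n$. Let $w(x)=(\sin(x/2)/(x/2))^2$. Its Fourier transform is supported in $[-1,1]$, and $\int_{\mathbb R}w^2<5$. Draw $\lfloor\eps M/2\rfloor$ independent uniform frequencies $\theta_j$ and set
\[
Z_j=\sum_{k\in\mathbb Z}w(k/M)\cos(k\theta_j)X_k .
\]
Let $A$ consist of $A_0$ and all frequencies within $1/M$ of some $\pm\theta_j$. Then $|A|\le\eps$. By Poisson summation, each $Z_j$ is determined by $P_AW$.

Given all the processes, the $Z_j$ are independent, with mean $X_0$ and second moment at most $\sum_kw(k/M)^2X_k^2$. Fix $n$ and let $M\to\infty$. By the ergodic theorem, with probability tending to one this sum is at most $5MCa^2n$ for all $c\in\mathcal A^n$.

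\emph{Testing the list.} We use the median of means~\cite{nemirovsky}. Split the samples into $\lceil\kappa n\rceil$ equal groups, discarding any remainder. For $n\ge1/\kappa$ and large $M$, each group mean has conditional variance at most $C'\kappa n^2$, where $C'$ depends only on $C,a,\eps$. Choose $\kappa=\eps^2/4C'$. By Chebyshev's and Hoeffding's inequalities, the median of the group means is within $\eps n$ of $X_0$, except with probability $e^{-\kappa n/8}$.

Adding the known quantity $\sum_tc_t(P_{A_0}W)_t$ gives an estimate of $\langle c,W_1^n\rangle$. Also $\nu|\langle c,(z'')_1^n\rangle|\le\eps n$, except with probability $2e^{-\eps^2n/2a^2\nu^2}$. The list is independent of $z''$ and of the $\theta_j$. Take $\delta<\min(\kappa/8,\eps^2/2a^2\nu^2)$ and apply a union bound. With probability tending to one, we know $\langle c,u_1^n\rangle$ to within $2\eps n$ for every listed $c$.

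Select the listed $\hat c$ that minimizes the estimate of $|c|^2-2\langle c,u_1^n\rangle$, or any word if the list is empty. With probability tending to one, $|u_1^n-\hat c|^2\le|u_1^n-p_1^n|^2+8\eps n$. The exceptional event contributes $o(n)$ to the mean error, since $|u_1^n|^2/n$ is uniformly integrable. Take $n$ and then $M$ large, and fix frequencies that do at least as well as the average. The mean error per coordinate is at most $\err^*_\sigma(E)+10\eps$, and stationarity gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Lemma~\ref{lem:build} gives the lower bound. Conversely, let $s<t<\ell(D)$ for some stable family. Since $g$ has mean one, $|E_s|\le1/s$. For weakly dependent input, Theorem~\ref{thm:law} gives $\err(E_s)<D$. Hence $b_\sigma(D)\le1/s$, which proves equality.

For recall of a general input, Eq.~\eqref{eq:star} and Lemma~\ref{lem:clean} give $b_{\sigma'}(D)\le1/s$ for all $\sigma'<\sigma$. Thus
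\begin{equation}
1/b_\sigma(D)\le\ell^*_\sigma(D)\le1/b_{\sigma'}(D)\qquad(0<\sigma'<\sigma).
\label{eq:sandwich}
\end{equation}
The function $\sigma\mapsto1/b_\sigma(D)$ is monotone, so it has only countably many discontinuities.
\end{proof}

\section{Bounding the bandwidth by the information rate}
\label{app:info}

In this appendix the task is recall, and $\mu$ is the spectral measure of $u$. For a square-integrable vector $X\in\mathbb R^k$, put $\I(X|\F)=h(X+\sigma\xi|\F)-h(\sigma\xi)$, where $\xi$ is fresh standard Gaussian noise. By subadditivity, the rate
\[
j(E)=\lim_n n^{-1}\I((P_Eu)_1^n)
\]
exists. For the full circle it equals $J(\sigma)$. Let $\chi(x)=\sqrt x+x/2$.

\begin{lemma}\label{lem:info}
(a) Applying a linear contraction to $X$ does not increase $\I(X|\F)$.

(b) $|\I(X|\F)-\I(X'|\F)|\le k\,\chi(\E|X-X'|^2/k\sigma^2)$.

(c) Let $E$ and $A$ be disjoint bands, and let $G$ be a $k\times M$ matrix with orthonormal rows. Let $G^{\oplus l}$ apply $G$ to $l$ consecutive blocks. Then
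\[
j(E\cup A)-j(E)\ge\limsup_{l\to\infty}\frac1{lM}\I\big(G^{\oplus l}(P_Au)_1^{lM}\,\big|\,\F_E\big).
\]
In particular, $j$ is monotone.
\end{lemma}

\begin{proof}
(a) Apply the contraction to $X+\sigma\xi$ and add independent noise.

(b) Let $x=\E|X-X'|^2/k\sigma^2$. Observe $X$ with noise variance $(1-\eta)\sigma^2$, and $X'-X$ with independent noise of variance $\eta\sigma^2$. The sum of these is the noisy observation of $X'$. The first carries information at most $\I(X|\F)-\frac k2\log(1-\eta)$, and the second at most $kx/2\eta$. Use $-\log(1-\eta)\le\eta/(1-\eta)$, take $\eta=\sqrt x/(1+\sqrt x)$, and then exchange $X$ and $X'$.

(c) Let $X=P_{E\cup A}u$ and $n=lM$. Let $0\le f\le1$ be an even trigonometric polynomial of degree $m$. The map
\[
X_{1-m}^{n+m}\mapsto\big((f*X)_1^n,\ G^{\oplus l}((1-f)*X)_1^n\big)
\]
is a contraction. Let $l\to\infty$, and then let $f\to1_E$ in $L^2(\mu)$. By (a) and (b),
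\[
j(E\cup A)\ge\limsup n^{-1}\I\big((P_Eu)_1^n,\ G^{\oplus l}(P_Au)_1^n\big).
\]
Apply the chain rule, using $z_1^n$ as the noise on the first component. Conditioning the second term on the whole process $P_Eu+\sigma z$ can only decrease it. That process is $P_Ev$ plus $\sigma P_{E^c}z$, and the latter is independent of $(u,P_Ev)$. So the second term is at least its value conditioned on $\F_E$.
\end{proof}

For $\theta\in(0,\pi)$, $K\ge2$ and large $M$, let $\theta_1,\dots,\theta_{2K}$ be the multiples of $2\pi/M$ in $[\theta-2\pi K/M,\theta+2\pi K/M)$. Let $G$ have the $k=4K$ orthonormal rows $\sqrt{2/M}\cos(\theta_jt)$ and $\sqrt{2/M}\sin(\theta_jt)$, for $1\le t\le M$. The Fej\'er kernel $F_M(x)=\sin^2(Mx/2)/(M\sin^2(x/2))$ satisfies $F_M(\varphi-\theta_j)\le C_KM/(1+M^2|\varphi-\theta|^2)$. Hence
\begin{equation}
\int F_M(\varphi-\theta_j)\,\nu(d\varphi)\to0\qquad(M\to\infty)
\label{eq:fejer}
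\end{equation}
for every finite positive measure $\nu$ with $\nu([\theta-x,\theta+x])=o(x)$.

The next lemma says that narrow bands are conditionally Gaussian. Its proof follows the martingale method of Ref.~\cite{peligrad}.

\begin{lemma}\label{lem:clt}
Let $V=u+\eta z'$, and let $\Hs_s$ be generated by $\F_E$ and $V_{\le s}$. Put $\G=\bigcap_s\Hs_s$ and $r_t=V_t-\E[V_t|\G]$. Then $r$ has a spectral density $\rho$. For almost every $\theta\in(0,\pi)$ and every $K$,
\[
\liminf_{M\to\infty}\I(GV_1^M|\Hs_0)\ge\tfrac k2\log(1+\rho(\theta)/\sigma^2).
\]
\end{lemma}

\begin{proof}
Put $\pi_n=\E[r_n|\Hs_0]-\E[r_n|\Hs_{-1}]$. Then $r_t=\sum_{s\le t}\pi_{t-s}\circ\Theta^s$ is an orthogonal expansion, so $\sum_{n\ge0}\|\pi_n\|^2<\infty$. The series $\Lambda(\varphi)=\sum_{n\ge0}e^{in\varphi}\pi_n$ therefore defines a square-integrable function with values in $L^2(\Hs_0)\ominus L^2(\Hs_{-1})$.

For a finitely supported sequence $a$, let $\hat a(\varphi)=\sum_ta_te^{-it\varphi}$. Parseval's identity gives $\|\sum_ta_tr_t\|^2=\int|\hat a|^2\|\Lambda\|^2$, so $\rho=\|\Lambda\|^2$. The variables $\Lambda_t=\Lambda(\theta)\circ\Theta^t$ are stationary martingale differences, and the same identity gives
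\[
\Big\|\sum_ta_t(r_t-\Lambda_t)\Big\|^2=\int|\hat a(\varphi)|^2\,\|\Lambda(\varphi)-\Lambda(\theta)\|^2 .
\]
Let $\theta$ be an $L^2$ Lebesgue point of $\Lambda$ such that $e^{-2i\theta}$ is not one of the countably many eigenvalues of $\Theta$. Let $Z\in\mathbb R^k$ consist of the real and imaginary parts of $\sqrt{2/M}\sum_{t=1}^Me^{i\theta_jt}\Lambda_t$. By Eq.~\eqref{eq:fejer}, $\|Gr_1^M-Z\|\to0$. The process $V-r$ is $\Hs_0$-measurable, so by Lemma~\ref{lem:info}(b) it suffices to treat $Z$.

A real linear combination of the entries of $Z$ has the form
\[
\mathrm{Re}\sqrt{2/M}\sum_{t=1}^Me^{i\theta t}\Gamma(t/M)\Lambda_t,\qquad\Gamma(x)=\sum_j\alpha_je^{iM(\theta_j-\theta)x}.
\]
The functions $\Gamma$ are bounded and Lipschitz uniformly in $M$, and $M^{-1}\sum_t|\Gamma(t/M)|^2=|\alpha|^2$. The conditional variances of the terms add up to
\[
\frac1M\sum_t|\Gamma(t/M)|^2\,\E[|\Lambda_t|^2|\Hs_{t-1}]+\mathrm{Re}\,\frac1M\sum_t\Gamma(t/M)^2e^{2i\theta t}\,\E[\Lambda_t^2|\Hs_{t-1}].
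\]
By the ergodic theorem and summation by parts, the first sum tends to $|\alpha|^2\rho(\theta)$ almost surely. The second tends to zero, because a nonzero limit of the twisted ergodic averages would be an eigenfunction with eigenvalue $e^{-2i\theta}$. The conditional Lindeberg condition holds almost surely, by the ergodic theorem applied to $\E[|\Lambda_t|^21_{|\Lambda_t|>n}|\Hs_{t-1}]$ for each integer $n$. The null sets do not depend on $\alpha$.

These are the hypotheses of the martingale central limit theorem~\cite[Cor.~3.1]{hall}, and they persist under almost every conditional law given $\Hs_0$. So the conditional law of $Z$ converges almost surely to $\mathcal N(0,\rho(\theta){\bf I})$. Lower semicontinuity of mutual information under weak convergence, together with Fatou's lemma, gives the claim.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $D_0\ge\sigma^2$ and $c=\frac12\log(1+D_0/\sigma^2)$. Some band has $|E|\le J(\sigma)/c$ and $\err^*(E)\le D_0$.
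\end{lemma}

\begin{proof}
We add frequencies for as long as they bring information at rate $c$. Write $E\preceq E'$ if $E\subset E'$ and $j(E')-j(E)\ge c|E'\setminus E|$. This relation is transitive. Starting from $E^{(0)}=\emptyset$, choose $E^{(n+1)}\succeq E^{(n)}$ with size within $2^{-n}$ of the supremum, and let $E=\bigcup_nE^{(n)}$.

Since $j$ is monotone, $E\succeq E^{(n)}$ for all $n$. In particular $c|E|\le j(E)\le J(\sigma)$. Any $E'\succeq E$ has $|E'|\le|E^{(n+1)}|+2^{-n}$ for all $n$, so $|E'|=|E|$. Consequently
\begin{equation}
j(E\cup A)-j(E)<c|A|\qquad\text{if }A\cap E=\emptyset\text{ and }|A|>0 .
\label{eq:max}
\end{equation}

Fix $\eta>0$ and use the notation of Lemma~\ref{lem:clt}. Let $S$ be the density of the absolutely continuous part of $\mu$. Almost every $\theta\in(0,\pi)\setminus E$ satisfies Lemma~\ref{lem:clt}, is a density point of $E^c$, and is a point where the measures $1_E\mu$ and $|\mu-S(\theta)\,d\varphi/2\pi|$ have derivative zero. For such $\theta$, let $A$ consist of the frequencies outside $E$ that lie within $2\pi K/M$ of $\pm\theta$. Then $0<|A|\le k/M$. Moreover
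\[
\E|G(u-P_Au)_1^M|^2=2\sum_j\int_{A^c}F_M(\varphi-\theta_j)\,\mu(d\varphi)\le CS(\theta)\log K+o(1)
\]
as $M\to\infty$, with an absolute constant $C$. This follows from Eq.~\eqref{eq:fejer} and the fact that $F_M$ has mass $O(1/n)$ beyond distance $2\pi n/M$.

Apply Lemma~\ref{lem:info}(c), and replace $P_Au$ by $V$ using Lemma~\ref{lem:info}(b). By the chain rule and stationarity, $\I(G^{\oplus l}V_1^{lM}|\F_E)\ge l\,\I(GV_1^M|\Hs_0)$. With Eq.~\eqref{eq:max} we obtain
\[
c\ge\frac1k\I(GV_1^M|\Hs_0)-\chi\Big(\frac{\eta^2}{\sigma^2}+\frac{CS(\theta)\log K+o(1)}{k\sigma^2}\Big).
\]
Let $M\to\infty$ and then $K\to\infty$. Lemma~\ref{lem:clt} gives $\frac12\log(1+\rho/\sigma^2)\le c+\chi(\eta^2/\sigma^2)$ almost everywhere outside $E$. There, $\rho\le D_0+o(1)$ uniformly as $\eta\to0$.

Conditional expectation on the invariant field $\G$ commutes with $P_E$, and $P_Ev$ is $\G$-measurable. Hence $\int_E\rho\le\|(P_E(V-v))_0\|^2=(\eta^2+\sigma^2)|E|$. Altogether $\|r_0\|^2\le D_0+o(1)$. By Lemma~\ref{lem:tail}, $\err^*(E)\le(\|r_0\|+\eta)^2$. The band $E$ does not depend on $\eta$, so we may let $\eta\to0$.
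\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shannon}]
\emph{Part (a).} Take $\sigma^2<\sigma_1^2\le D_0<D$. Apply Lemma~\ref{lem:greedy} at noise level $\sigma_1$, and then Lemma~\ref{lem:clean}. This gives $b_\sigma(D)\le2J(\sigma_1)/\log(1+D_0/\sigma_1^2)$. Use $J(\sigma_1)\le J(\sigma)$, and let $\sigma_1\downarrow\sigma$ and $D_0\uparrow D$. The first inequality is Theorem~\ref{thm:opt}.

\emph{Lower bounds in (b) and (c).} A finite quantization of $u$ has information rate at most $H$. By Lemma~\ref{lem:info}(b), $J(\sigma)\le H$, and (a) gives the lower bound in (b). For (c), apply Lemma~\ref{lem:build} with $R=(H+\eps)/\log(1/\sigma)$ and $\sigma$ small. In the coordinates of Eq.~\eqref{eq:white}, the signal power per node is at most $2/R$ for large $N$. Rescaling by $\sqrt{R/2}$ meets the power constraint and gives $\gamma=\sigma\sqrt{R/2}$. Thus $\log(1/\gamma)\sim\log(1/\sigma)$.

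\emph{Upper bounds in (b) and (c).} Fix a small $\eps>0$. Quantize $u$ into finitely many intervals whose endpoints carry no mass, so that the result $q$ has entropy rate above $H-\eps$. By Fano's inequality, if $D$ is small enough, an error below $D$ at lag $\tau$ leaves $q_{-\tau}$ with conditional entropy at most $\eps$.

Let $t<\ell(D)$. By dominated convergence, the error is below $D$ at all but $o(N)$ of the first $tN$ lags. The observation therefore carries at least $tN(H-2\eps)-o(N)$ nats about $u$. On the other hand, $N$ Gaussian channels of average power one carry at most $\frac N2\log(1+\gamma^{-2})$. Hence
\begin{equation}
(H-2\eps)\,\ell(D)\le\tfrac12\log(1+\gamma^{-2}),
\label{eq:capacity}
\end{equation}
which proves the bound in (c).

Finally, suppose that $b_\sigma(D)<R=\kappa/\log(1/\sigma)$ for a constant $0<\kappa<(1-\eps)(H-2\eps)$. The family of Lemma~\ref{lem:build}, rescaled as above, violates Eq.~\eqref{eq:capacity} when $\sigma$ is small. So $b_\sigma(D)\ge\kappa/\log(1/\sigma)$ for all small $\sigma$. Equation~\eqref{eq:sandwich} with $\sigma'=\sigma/2$ gives the upper bound in (b).
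\end{proof}

\end{document}
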